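# When Does Log-Sum-Exp Smooth a Multivariate Performance Measure?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Saha and Vishwanathan smoothed the multivariate SVM risk with a quadratic prox-function. They set aside the more familiar log-sum-exp because its smoothness bound grows with the sample size when the loss is not decomposable. We determine its true smoothness for every contingency table based loss. The answer is governed by the *jump* $\ell$ of the loss, the largest number of labels that the separation algorithm flips when it crosses a two-way tie. Over all scores and temperatures, the largest covariance norm of the underlying Gibbs distribution is $\Theta(\ell)$. No regularity is assumed, and hard constraints are allowed. Precision/recall break-even point has $\ell=2$, recall at 90% precision has $\ell\le10$, and the $F_1$-score on $n$ examples has $\ell=n$. At a small fixed accuracy, a Lipschitz loss has a smoothness bound independent of $n$ exactly when it is concave. Our proof also establishes a conjecture of Alimohammadi, Anari, Shiragur and Vuong for 0/1 polytopes that are symmetric within boundedly many blocks, with the optimal dependence on edge length.

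## 1 Background and Introduction

Many performance measures depend on a labeling only through its contingency table. Let $(\mathbf x_i,y_i)_{i=1}^n$ be a training set with $y_i\in\{\pm1\}$ and $\|\mathbf x_i\|\le R$. Encode a candidate labeling by $\sigma\in\{0,1\}^n$, where $\sigma_i=1$ marks an error. Partition the examples into groups $I_1,\dots,I_K$ of sizes $n_1,\dots,n_K\ge1$. The *table* $N(\sigma)$ has entries $N_a=\sum_{i\in I_a}\sigma_i$. In the usual case $K=2$, the groups are the $n_+$ positive and $n_-$ negative examples, and $N=(b,c)$ counts false negatives and false positives.

A *loss* $\Delta$ is any function from tables to $\mathbb R\cup\{-\infty\}$. Tables and labelings with finite loss are *feasible*, and we assume that at least two labelings are feasible. The method of Joachims (2005) minimizes $\frac\lambda2\|\mathbf w\|^2+R_{\rm emp}(\mathbf w)$, where

$$R_{\rm emp}(\mathbf w)=h(A^\top\mathbf w),\qquad h(u)=\max_\sigma\big[\Delta(N(\sigma))+\langle u,\sigma\rangle\big],\tag{1}$$

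and the $i$-th column of $A$ is $-\frac2ny_i\mathbf x_i$.

Zhang, Saha and Vishwanathan (2012) applied the smoothing technique of Nesterov (2005) to (1). They reach accuracy $\epsilon$ with

$$O^*\Big(\Gamma\min\Big\{\frac1\epsilon,\frac1{\sqrt{\lambda\epsilon}}\Big\}\Big)\tag{2}$$

gradient evaluations, where $\Gamma$ (their $\sqrt D\|A\|$) is at most $\sqrt2R$. In their Section 2.1.2 they consider replacing the maximum by a log-sum-exp. They note that $\Gamma$ is then constant for decomposable losses, while the general bound grows with $n$, and they reject the approach for their non-decomposable loss.

We ask which property of a loss actually decides whether log-sum-exp works.

### 1.1 The Log-Sum-Exp Formulation

For a temperature $\mu>0$, let

$$h_\mu(u)=\mu\ln\sum_\sigma\exp\frac{\Delta(N(\sigma))+\langle u,\sigma\rangle}{\mu}.$$

Normalizing the summands gives the *Gibbs distribution* of $\sigma$. Write $C=C(\mu,u)$ for its covariance. Then $0\le h_\mu-h\le\mu n\ln2$, $\nabla h_\mu=\mathbb E\sigma$ and $\nabla^2h_\mu=C/\mu$. Define

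$$\kappa_\mu=\sup_u\|C\|,\qquad \chi_\mu=\frac1n\sup_u\max_{\|v\|_\infty\le1}v^\top Cv,$$

and let $\kappa,\chi$ be their suprema over $\mu$. Always $\chi_\mu\le\kappa_\mu\le n/4$.

The Lipschitz constant of $\nabla h_\mu$ is exactly $\kappa_\mu/\mu$. For the gradient of $\mathbf w\mapsto h_\mu(A^\top\mathbf w)$, the supremum of the Lipschitz constant over datasets of radius $R$ is exactly $4R^2\chi_\mu/(n\mu)$. The upper bound holds because $\|A^\top\mathbf d\|_\infty\le2R/n$ for unit vectors $\mathbf d$. It is approached using two features, one proportional to $y_iv_i$ and the other a very small multiple of $y_iu_i$. Hence the choice

$$\mu=\frac{\epsilon}{2n\ln2}\qquad\text{gives (2) with}\qquad\Gamma=2R\sqrt{\chi_\mu\ln2}.\tag{3}$$

We will read these constants off the non-smooth problem.

**Definition.** The *jump* $\ell$ of $\Delta$ is the largest Hamming distance between two labelings that are, for some $u$, the only two maximizers in (1). We put $L=\max\{\ell,2\}$.

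**Theorem 1.** *For every loss,*

$$\frac\ell4\le\kappa\le83KL,\qquad \frac{\ell^2}{4n}\le\chi\le\frac12+4K\ln\big(e(4L+1)\big)+\frac{2K^2L^2}{n}.$$

For fixed $K$ this gives $\kappa=\Theta(\ell)$ and $\Gamma=O\big(R(\sqrt{\ln L}+L/\sqrt n)\big)$. Section 4 shows that the logarithm cannot be removed. The same linear dependence holds when each label is measured against its own variance.

**Theorem 2.** *For every loss, every $\mu$ and every $u$,*

$$C\preceq314K^2L\,\operatorname{diag}(C).$$

*For no loss can the factor be replaced by a number smaller than $\ell$.*

These two results cover all temperatures at once. When the accuracy is fixed and $n$ grows, the criterion becomes concavity.

**Theorem 3.** *Let $\Delta(k)=\phi(k_1/n_1,\dots,k_K/n_K)$, where $\phi$ is continuous on $[0,1]^K$ and all $n_a\ge\alpha n$. Let $\mu$ be as in (3).*

*(a) If $\phi$ is concave and $H$-Lipschitz for $\|\cdot\|_1$, then $\kappa_\mu\le K\big(93+\frac{64H}{\alpha\epsilon}\big)$. If $\phi$ is concave with an $H'$-Lipschitz gradient, then $\kappa_\mu\le K\big(93+\frac{8H'}{\alpha^2n\epsilon}\big)$.*

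*(b) If $\phi$ is not concave, there are $\epsilon_0,c_0,n_0>0$, depending only on $\phi$ and $\alpha$, such that $\chi_\mu\ge c_0n$ whenever $\epsilon\le\epsilon_0$ and $n\ge n_0$.*

### 1.2 Related Work

Log-sum-exp is a standard smoother in structured prediction (Nesterov, 2005; Pillutla et al., 2018), and it is nearly optimal for an unstructured maximum (Samakhoana & Grimmer, 2025). The usual analysis makes no use of $\Delta$, and here it amounts to $\kappa=O(n)$. Computing the gradient is already understood. Zhang et al. (2010) gave an $O(n^2)$ dynamic program, and Tarlow et al. (2012) compute the marginals of a cardinality potential in $O(n\log^2n)$ arithmetic operations.

The closest results come from the study of discrete distributions. Eldan and Shamir (2020) call a distribution with bounded $\kappa_\mu$ semi-log-concave. They observe that negative correlation under all external fields gives $C\preceq2\operatorname{diag}(C)$. Brändén and Huh (2020) prove log-concavity at all temperatures for valuated matroids. This covers set functions of jump two supported on sets of one size, with no symmetry assumption. Either result handles the break-even point. Neither applies to general jumps.

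Alimohammadi et al. (2021) bound covariances when the generating polynomial has no zeros in a sector. Their examples include strongly Rayleigh distributions conditioned on one fixed table. They conjecture that the uniform distribution on the vertices of a 0/1 polytope with bounded edge length is $\Omega(1)$-fractionally log-concave. Theorem 2 proves this for polytopes invariant under permutations within boundedly many blocks, and it allows weights as well. We know of no earlier covariance bound in terms of the jump for arbitrary functions of a table.

Several ingredients are classical. Passing from local to global optimality under separable convex perturbations is a theme of discrete convex analysis (Murota, 2003). The counting argument in Lemma 2 is a lattice version of the comparison between the entropy and the maximum of a log-concave density (Bobkov & Madiman, 2011). Inequality (8) is a form of the mean–mode estimate of Darroch (1964), and we use it with the self-concordance of the logistic function (Bach, 2010). The mechanism behind Theorem 3(b) is the familiar Curie–Weiss phase transition.

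### 1.3 Notation and Paper Outline

A function on the integers is *convex* if it is finite and convex on an interval and $+\infty$ elsewhere. A function $\psi(k)=\sum_a\psi_a(k_a)$ with convex terms is *separable convex*. A *mode* is a maximizing table. Unmarked norms are Euclidean or spectral.

Section 2 rewrites the distribution of the table as an instance of (1) and proves that it concentrates. Section 3 derives the three theorems. Section 4 evaluates the jump of standard measures, and Section 5 concludes. Estimates for a single group are proved in Appendix A.

## 2 Reformulating the Gibbs Distribution

Let $s_{a,j}$ be the $j$-th elementary symmetric polynomial of the weights $\omega_i=e^{u_i/\mu}$, $i\in I_a$. Summing over the labelings with a given table gives

$$\Pr(N=k)\propto e^{F(k)},\qquad F=\Delta/\mu-\psi,\qquad\psi_a(j)=-\ln s_{a,j}.\tag{4}$$

By Newton's inequalities $\psi$ is separable convex. On the other hand, any concave sequence starting at zero lists the sums of the $j$ largest entries of some vector. So maximizing $F$ is again a problem of the form (1), with different scores. This is why the jump controls positive temperatures.

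### 2.1 Losses with a Small Jump

Call a function $F\not\equiv-\infty$ on tables *$L$-local* if its jump is at most $L$, where $L\ge2$. This includes functions with only one feasible labeling. Positive scaling does not change the jump.

**Lemma 1.** *Let $F$ be $L$-local.*

*(a) If $\psi$ is separable convex and $F-\psi\not\equiv-\infty$, then $F-\psi$ is $L$-local.*

*(b) A feasible table that maximizes $F$ within $\|\cdot\|_1$-distance $L$ is a mode. Any two modes are joined by a sequence of modes with steps of $\|\cdot\|_1$-length at most $L$.*

*(c) For feasible $k,k'$ there is a table $k''$ with $\|k''-\frac{k+k'}2\|_1\le KL$ and $F(k'')\ge\frac12(F(k)+F(k'))$.*

*Proof.* (a) Suppose $\sigma,\sigma'$ are the only maximizers of $(F-\psi)(N(\sigma))+\langle u,\sigma\rangle$, and their distance exceeds two. Let $k,k'$ be their tables.

Within each group their supports are nested. Otherwise some pair of coordinates in one group reads $(1,0)$ in $\sigma$ and $(0,1)$ in $\sigma'$. Swapping this pair in both labelings preserves the tables and the sum of the two objective values, which produces a third maximizer. The distance is therefore $\|k-k'\|_1$.

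Let $T_a(j)$ be the sum of the $j$ largest $u_i$ in $I_a$. The functions $\psi'_a=\psi_a-T_a$ are convex, and $k,k'$ are the only modes of $F-\psi'$. Replace the infinite values of $\psi'_a$ by sufficiently steep linear pieces, then add $\eta(j-k_a)(j-k'_a)$ with small $\eta>0$. The modes are unchanged, and $\psi'_a$ is now finite and strictly convex.

Give $I_a$ the strictly decreasing scores $\psi'_a(j-1)-\psi'_a(j)$, $1\le j\le n_a$, and call the resulting vector $u'$. For the objective $F(N(\sigma))+\langle u',\sigma\rangle$, each feasible table has a unique best labeling, whose value is $F-\psi'$ plus a constant. There are thus exactly two maximizers, at distance $\|k-k'\|_1$. Hence $\|k-k'\|_1\le L$.

(b) Consider the polyhedron

$$Q=\operatorname{conv}\{(\sigma,t):\sigma\text{ feasible},\ t\le F(N(\sigma))\}.$$

Its vertices correspond to feasible labelings. Its bounded faces correspond to the sets of maximizers of $F(N(\sigma))+\langle u,\sigma\rangle$. So each bounded edge changes at most $L$ labels. A vertex with no higher neighbor maximizes $t$, and the graph of the highest face is connected. These two facts give (b).

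(c) Extend $N$ linearly, and maximize $t$ over $Q\cap\{(\beta,t):N(\beta)=\frac{k+k'}2\}$. The maximum is at least $\frac12(F(k)+F(k'))$ and is attained at a vertex $(\beta,t)$ of the intersection. Since we imposed $K$ equations, the smallest face of $Q$ containing this point has dimension at most $K$. That face is bounded, since otherwise its relative interior points could be moved upward.

At most $K$ edges span the directions of the face. Therefore all but $KL$ label coordinates are constant on it. One of its vertices $\sigma$ has height at least $t$, and $\|N(\sigma)-N(\beta)\|_1\le\|\sigma-\beta\|_1\le KL$. ∎

### 2.2 Concentration of the Table

Consider a convex sequence with slopes $\theta_j=\psi_a(j)-\psi_a(j-1)$. For $j,j_0$ in its domain, define

$$B_a(j;j_0)=\sum_{i=j_0+L+1}^{j}(\theta_i-\theta_{j_0+L})+\sum_{i=j+1}^{j_0-L}(\theta_{j_0-L+1}-\theta_i),$$

with empty sums equal to zero. Then $B_a\ge0$. The function $\psi_a-B_a(\cdot\,;j_0)$ agrees with $\psi_a$ on $[j_0-L,j_0+L]$ and continues linearly over the rest of the domain. In particular it is convex.

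**Lemma 2.** *Let $\psi$ be any separable convex function with $F=\Delta/\mu-\psi\not\equiv-\infty$, and let $k^*$ be any mode of $F$. If $k$ is drawn with probability proportional to $e^{F(k)}$, then*

$$\mathbb E\sum_aB_a(k_a;k^*_a)\le M:=2K\ln\big(e(4L+1)\big).$$

*Proof.* Put $G=F(k^*)-F$. By Lemma 1(a), both $F$ and $F+\sum_aB_a(\cdot\,;k^*_a)$ are $L$-local. They agree within distance $L$ of $k^*$, so by Lemma 1(b) the table $k^*$ is also a mode of the second function. This says that $\sum_aB_a(k_a;k_a^*)\le G(k)$ for all feasible $k$.

By Lemma 1(c), assign to each feasible $k$ a table $k''$ with

$$G(k'')\le G(k)/2,\qquad\|k-(2k''-k^*)\|_1\le2KL.$$

Unit cubes centered at the preimages of one $k''$ fit inside a $\|\cdot\|_1$-ball of radius $2KL+K/2$. The number of preimages is therefore at most $(4KL+K)^K/K!\le e^{M/2}$. Consequently

$$\sum_ke^{-G(k)/2}\le e^{M/2}\sum_ke^{-G(k)}.$$

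This is $\mathbb Ee^{G/2}\le e^{M/2}$, and Jensen's inequality gives $\mathbb EG\le M$. ∎

## 3 Bounding the Hessian

It remains to pass from the table to the labels. Given $N$, the groups are independent. Fix a group of size $m$ and drop its index. Its slopes in (4) are $\theta_j=\ln(s_{j-1}/s_j)$, and we set $\theta_0=-\infty$ and $\theta_{m+1}=\infty$. Given the count $j$, a $j$-subset has probability proportional to the product of its weights. Let $\pi_i(j)$ be the probability that it contains $i$. For $0\le j\le j'\le m$, put

$$\rho(j,j')=(j'-j+1)\big(1-e^{\theta_j-\theta_{j'+1}}\big).$$

**Lemma 3.** *For any weights and any integer $L\ge2$:*

*(a) Each $\pi_i(j)$ is nondecreasing in $j$, and $\sum_i\pi_i(j)=j$. The covariance given the count is at most twice its diagonal in the semidefinite order.*

*(b) $B(j;j_0)\ge(|j-j_0|-L)_+^2/m$.*

*(c) $\|\pi(j')-\pi(j)\|^2\le\rho(j,j')$.*

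*(d) If $j_0,j_1\in\{0,\dots,m\}$ and $j_1-j_0\le L-1$, then*

$$\rho(j,j')\le9L+23\big(B(j;j_0)+B(j';j_1)\big).$$

The proof is in Appendix A. Write $\pi(N)=\mathbb E[\sigma\mid N]$. The law of total covariance and part (a) give

$$C\preceq2\operatorname{diag}(C)+\operatorname{Cov}(\pi(N))\preceq\tfrac12I+\operatorname{Cov}(\pi(N)).\tag{5}$$

### 3.1 Proof of Theorem 1

Fix any table $k^*$, and let $\bar B=\mathbb E\sum_aB_a(N_a;k^*_a)$. The trace of $\operatorname{Cov}(\pi(N))$ is at most $\mathbb E\|\pi(N)-\pi(k^*)\|^2$. Lemma 3(c) and (d), with $j_0=j_1=k_a^*$, now give

$$\|C\|\le\tfrac12+9KL+23\bar B.\tag{6}$$

This inequality holds for any loss and any integer $L\ge2$.

Take $k^*$ to be a mode of (4). Lemma 2 gives $\bar B\le M$, and $M\le3.2KL$ because $L\ge2$. Hence $\|C\|\le83KL$.

Next let $\|v\|_\infty\le1$ and $x_a=(|N_a-k_a^*|-L)_+$. By Lemma 3(a),

$$|\langle v,\pi(N)-\pi(k^*)\rangle|\le\|N-k^*\|_1\le KL+\sum_ax_a.$$

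Cauchy–Schwarz and Lemma 3(b) give $\mathbb E(\sum_ax_a)^2\le n\,\mathbb E\sum_ax_a^2/n_a\le nM$. By (5), $v^\top Cv\le n/2+2K^2L^2+2nM$, which is the upper bound on $\chi$.

For the lower bounds, choose $u$ whose only maximizers $\sigma,\sigma'$ are at distance $\ell$. As $\mu\to0$, $C$ tends to $\frac14vv^\top$ with $v=\sigma-\sigma'$. Thus $\|C\|\to\ell/4$ and $v^\top Cv\to\ell^2/4$. ∎

### 3.2 Proof of Theorem 2

In the limit just considered, $v^\top\operatorname{diag}(C)v\to\ell/4$. This proves the last assertion.

For the upper bound, discard groups whose labels are constant. By symmetry, all remaining labels have positive variance. After normalizing by $\operatorname{diag}(C)$, the matrix $\operatorname{Cov}(\pi(N))$ has trace $\sum_aS_a$, where

$$S_a=\sum_{i\in I_a}\frac{\operatorname{Var}\pi_i(N_a)}{\operatorname{Var}\sigma_i}=\sum_{i\in I_a}\Big(\mathbb E[\pi_i(N_a)\mid\sigma_i=1]-\mathbb E[\pi_i(N_a)\mid\sigma_i=0]\Big).$$

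The second equality uses $\operatorname{Var}\pi_i(N_a)=\operatorname{Cov}(\pi_i(N_a),\sigma_i)$. By (5), $C\preceq(2+\sum_aS_a)\operatorname{diag}(C)$. We bound $S_a$ by shifting the count in group $a$.

**Shifted distributions.** Let $\Phi(k)=\Delta(k)/\mu-\sum_{a'\ne a}\psi_{a'}(k_{a'})$. For $\tau\in\{-1,0,1\}$, put

$$F_\tau(k)=\Phi(k)-\psi_a(k_a-\tau),\qquad\nu_\tau\propto e^{F_\tau}.$$

These distributions exist because the group is not constant.

Given $\sigma_i=1$, the law of $N$ has density proportional to $1-\pi_i(k_a-1)$ with respect to $\nu_1$. This density is nonincreasing in $k_a$. Given $\sigma_i=0$, it has density proportional to $\pi_i(k_a+1)$ with respect to $\nu_{-1}$, which is nondecreasing. Since $\pi_i$ is nondecreasing, Chebyshev's association inequality bounds the $i$-th term of $S_a$ by $\mathbb E_{\nu_1}\pi_i(k_a)-\mathbb E_{\nu_{-1}}\pi_i(k_a)$. Summing over $i$,

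$$S_a\le\mathbb E_{\nu_1}k_a-\mathbb E_{\nu_{-1}}k_a.\tag{7}$$

**Consecutive shifts have nearby modes.** Fix $\tau\in\{-1,0\}$, and let $\vartheta=\max F_{\tau+1}-\max F_\tau$. Then

$$\max\{F_\tau(k),F_{\tau+1}(k)-\vartheta\}=\Phi(k)-\hat\psi(k_a-\tau),$$

where $\hat\psi(j)=\min\{\psi_a(j),\psi_a(j-1)+\vartheta\}$. The sequence $\hat\psi$ is convex: its slopes are those of $\psi_a$ with $\vartheta$ inserted in order. So the displayed function is $L$-local. Its modes are those of $F_\tau$ together with those of $F_{\tau+1}$.

By Lemma 1(b), some mode $k^0$ of $F_\tau$ is within distance $L$ of some mode $k^1$ of $F_{\tau+1}$. Put $j_0=k^0_a-\tau$ and $j_1=k^1_a-\tau-1$. Then $j_1-j_0\le L-1$.

**Consecutive shifts have nearby means.** Let $X$ have the law of $k_a-\tau$ under $\nu_\tau$. Independently, let $Y$ have the law of $k_a-\tau-1$ under $\nu_{\tau+1}$. With $W_j=\sum_{k:k_a=j+\tau}e^{\Phi(k)}$,

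$$\Pr(X=j)\propto W_js_j,\qquad\Pr(Y=j)\propto W_{j+1}s_j.$$

Pair each outcome $(X,Y)=(j,j')$, $j\le j'$, with the outcome $(j'+1,j-1)$. This reverses the sign of $Y+1-X$ and multiplies the probability by $e^{\theta_j-\theta_{j'+1}}$. Every outcome with $Y+1-X<0$ arises once in this way. Therefore

$$\mathbb E_{\nu_{\tau+1}}k_a-\mathbb E_{\nu_\tau}k_a=\mathbb E[Y+1-X]=\mathbb E\big[\rho(X,Y);\,X\le Y\big]\le9L+46M.$$

The last step uses Lemma 3(d), and Lemma 2 for $F_\tau$ and $F_{\tau+1}$.

By (7), $S_a\le18L+92M$. Finally, $2+K(18L+92M)\le314K^2L$. ∎

**Corollary.** *Let $V\subseteq\{0,1\}^n$ be nonempty and invariant under permutations within $K$ blocks. Suppose every edge of $\operatorname{conv}V$ has Hamming length at most $L$, where $L\ge2$. Then, with $\gamma=1/(314K^2L)$,*

$$(z,z')\mapsto\ln\sum_{\sigma\in V}\prod_iz_i^{\gamma\sigma_i}(z_i')^{\gamma(1-\sigma_i)}$$

*is concave on the positive orthant. That is, the uniform distribution on $V$ is $\gamma$-fractionally log-concave.*

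*Proof.* Take $\Delta=0$ on $V$ and $-\infty$ elsewhere. Differentiating twice, concavity is equivalent to

$$\gamma\operatorname{Var}\langle v-v',\sigma\rangle\le\sum_i\big(p_iv_i^2+(1-p_i)v_i'^2\big)$$

for all $u,v,v'$, where $p=\mathbb E\sigma$. By Theorem 2 the left side is at most $\sum_ip_i(1-p_i)(v_i-v'_i)^2$. This is termwise at most the right side. ∎

### 3.3 Proof of Theorem 3

(a) Extend $\Delta$ to real tables using $\phi$, and extend $\psi_a$ and $B_a$ piecewise linearly. Then $F$ in (4) is concave. Let $x^*$ maximize it, and put $G=F(x^*)-F$ and $k^*=\lfloor x^*\rfloor$. Define $B_a$ with $L=2$. The function $F+\sum_aB_a(\cdot\,;k_a^*)$ is concave and agrees with $F$ near $x^*$. It is therefore maximized at $x^*$, so $\sum_aB_a\le G$.

Round each coordinate of a real table to an adjacent integer, randomly and without bias. This preserves $\psi$ in expectation. It lowers $\Delta$ in expectation by at most $\delta$, where $\delta=KH/(\alpha n)$ under the first hypothesis and $\delta=KH'/(8\alpha^2n^2)$ under the second.

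For each table $k$, some rounding $k''$ of $(k+x^*)/2$ thus satisfies $G(k'')\le G(k)/2+\delta/\mu$. Each $k''$ has at most $5^K$ preimages. As in Lemma 2, $\mathbb EG\le2K\ln5+2\delta/\mu$. Now (6) gives $\|C\|\le93K+46\delta/\mu$, and substituting $\mu$ proves both bounds.

(b) By continuity there are $\eta>0$ and an interior point $x=(x'+x'')/2$ with

$$\tfrac12(\phi(x')+\phi(x''))\ge\phi(x)+4\eta.$$

Let $\epsilon\le\eta$. Put $\xi_a=N_a/n_a$ and take $u_i=t_a/n_a$ on $I_a$, so that the objective in (1) is $\phi(\xi)+\langle t,\xi\rangle$. Since $x$ is interior, we can choose $t$ with $\mathbb E\xi=x$.

The expected objective equals $h_\mu$ minus $\mu$ times the Gibbs entropy, so it is at least $h-\epsilon/2$. Comparing with the corners of $[0,1]^K$ gives

$$\sum_a|t_a|\min\{x_a,1-x_a\}\le\sum_a\big((t_a)_+-t_ax_a\big)\le\max\phi-\min\phi+\eta.$$

Thus $t$ is bounded independently of $n$ and $\epsilon$.

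For large $n$, rounding the better of $x',x''$ shows $h\ge\phi(x)+\langle t,x\rangle+3\eta$. There is also a fixed $r>0$ such that the objective is at most $\phi(x)+\langle t,x\rangle+\eta$ when $\|\xi-x\|_\infty\le r$. That event has probability at most $2^ne^{-2\eta/\mu}\le\frac12$. Hence $\operatorname{Var}\xi_a\ge r^2/(2K)$ for some $a$. Taking $v$ to be the indicator of $I_a$ yields $\chi_\mu\ge\alpha^2r^2n/(2K)$. ∎

## 4 Evaluation on Standard Measures

Table 1 lists the jump of several measures with $K=2$.

*Table 1: Jump and smoothness of log-sum-exp.*

| Measure | Constraint | $\ell$ | $\kappa$ |
|---|---|---|---|
| Error rate | none | $1$ | $1/4$ |
| Break-even point (PRBEP) | $b=c$ | $2$ | $1/2$ |
| Precision at $q$, $0<q<n$ | $n_+-b+c=q$ | $2$ | $1/2$ |
| Recall at precision $\ge\frac{r_2}{r_1+r_2}$ | $r_1b+r_2c\le r_1n_+$ | $\le r_1+r_2$ | $O(r_1+r_2)$ |
| Exact equal error rate | $b/n_+=c/n_-$ | $n/\gcd(n_+,n_-)$ | $\Theta(\ell)$ |
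| $F_\beta$-score | none | $n$ | $n/4$ |

The first row describes independent labels. In the next four the loss is linear on the feasible tables, and we use an exchange test.

**Property 1.** *Let $L\ge2$. Suppose that for all feasible $k,k'$ with $\|k-k'\|_1>L$, some table $\tilde k\ne k,k'$ lying coordinatewise between them satisfies*

$$\Delta(\tilde k)+\Delta(k+k'-\tilde k)\ge\Delta(k)+\Delta(k').$$

*Then the jump is at most $L$.*

*Proof.* Two sole maximizers at distance greater than $L$ are nested in each group, as in Lemma 1(a). Exchange $|\tilde k_a-k_a|$ of their differing labels in each group $a$. The total objective does not decrease, so there is a third maximizer. ∎

**Equality constraints.** Suppose $r_1b-r_2c$ is fixed, with $r_1,r_2$ coprime positive integers, and at least two tables are feasible. Consecutive feasible tables differ by $(r_2,r_1)$, so Property 1 gives $\ell\le r_1+r_2$. Conversely, take nested labelings of two consecutive tables. Force their common labels with large scores, and tie them using the remaining scores. They are then the only maximizers, so $\ell=r_1+r_2$.

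For PRBEP and precision at $q$, the loss can be absorbed into the scores. The predicted positives then form a weighted random subset of fixed size, and Lemma 3(a) gives $\kappa\le\frac12$. By (3), $\Gamma\le\sqrt{2\ln2}\,R<\sqrt2R$. So on PRBEP, log-sum-exp meets the iteration bound that Zhang et al. (2012) proved for quadratic smoothing.

**Recall at a given precision.** Let $r_1,r_2$ be positive integers. Write $k'-k=(x,y)$ with $|x|+|y|>r_1+r_2$, ordering the tables so that $r_1x+r_2y\ge0$. It suffices to find a proper step from $k$ toward $k'$ that changes $r_1b+r_2c$ by an amount in $[0,r_1x+r_2y]$.

If $x,y\ge0$, a unit step works. Otherwise assume by symmetry that $x>0>y$. If $r_1x+r_2y\ge r_1$, take $(1,0)$. If $|y|\ge r_1$, then $x\ge r_2$, and we take $(r_2,-r_1)$. In the remaining case $|y|<r_1$ and $x\le r_2$, which contradicts $|x|+|y|>r_1+r_2$.

**The $F_\beta$-score.** With $t=n_+-b$, the loss is $1-F_\beta$, where $F_\beta=(1+\beta^2)t/(\beta^2n_++t+c)$. The function

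$$\frac{(1+\beta^2)t}{\beta^2n_++n}-F_\beta$$

is nonpositive, and it vanishes exactly when $t=0$ or $t+c=n$. Add $\eta(t/n_+-c/n_-)$ for a small $\eta>0$. The only maximizers are now the all-negative and all-positive predictions. Everything added to the loss is affine in $\sigma$, so $\ell=n$. Theorem 1 gives $\kappa=\chi=n/4$, the largest value that any loss can have.

This failure persists at fixed accuracy. On the line $c=0$, the $F_1$ loss is the strictly convex function $\xi_1/(2-\xi_1)$ of $\xi_1=b/n_+$. Theorem 3(b) therefore applies for any fixed class ratio.

**The logarithm in Theorem 1 is needed.** Take $K=1$, fix $L$, and let $n$ be large and even. Choose $t$ with $\Pr(|Z|\ge t)=1/L$ for a standard normal $Z$. Set $\Delta(j)=0$ if $j\equiv n/2\pmod L$ or $|j-n/2|\ge t\sqrt n/2$, and $\Delta(j)=-\infty$ otherwise.

The best score at count $j$ is concave in $j$. Any feasible count between two maximizing counts is therefore also maximizing, so the jump is at most $L$. At $u=0$, the count is a binomial conditioned on a symmetric union of two events, each of probability $1/L+o(1)$. The tail event has conditional probability at least $\frac12-o(1)$. Hence $\chi\ge t^2/8-o(1)$, and $t^2\sim2\ln L$ as $L\to\infty$.

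## 5 Conclusion and Discussion

Log-sum-exp does not need a decomposable loss. For a fixed number of groups, its worst-case smoothness is determined up to a constant by how many labels the separation algorithm can flip at once. At small fixed accuracy, the dividing line for Lipschitz losses is concavity. Rejecting log-sum-exp is therefore justified for the $F_1$-score, but not for PRBEP, precision at $q$, or recall at a fixed rational precision.

Our lower bounds concern Lipschitz constants, and do not show that a particular solver needs many iterations. We have not optimized the numerical constants or the dependence on $K$. A natural next case is the multiclass confusion matrix, where the function $\psi$ in (4) is no longer separable.

## A Proof of Lemma 3

Newton's inequalities state that, for positive weights and $1\le j<m$,

$$s_j^2\ge\Big(1+\frac1j\Big)\Big(1+\frac1{m-j}\Big)s_{j-1}s_{j+1}.$$

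A superscript below lists omitted weights.

**(a)** The odds $\pi_i(j)/(1-\pi_i(j))=\omega_is^{(i)}_{j-1}/s^{(i)}_j$ are nondecreasing by Newton's inequalities. Clearly $\sum_i\pi_i(j)=j$. For $i\ne i'$, the conditional covariance is

$$\frac{\omega_i\omega_{i'}}{s_j^2}\Big(s^{(i,i')}_{j-2}s^{(i,i')}_j-\big(s^{(i,i')}_{j-1}\big)^2\Big)\le0.$$

Each row of the covariance matrix sums to zero. Twice its diagonal minus the matrix is thus diagonally dominant, and so positive semidefinite.

**(b)** Newton's inequalities and $\ln(1+1/j)\ge1/(j+1)$ give $\theta_{j+1}-\theta_j\ge2/m$. With $x=(|j-j_0|-L)_+$, summation gives $B(j;j_0)\ge x(x+1)/m$.

**(c)** Let $q_i(\theta)=\omega_ie^\theta/(1+\omega_ie^\theta)$. For $1\le j\le m$ we have $\pi_i(j)=\omega_ie^{\theta_j}(1-\pi_i(j-1))$. Together with $\pi_i(j-1)\le\pi_i(j)$, this yields

$$q_i(\theta_j)\le\pi_i(j)\le q_i(\theta_{j+1})\qquad(0\le j\le m).\tag{8}$$

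Since $q_i(\theta)\ge e^{\theta-\theta'}q_i(\theta')$ for $\theta\le\theta'$,

$$0\le\pi_i(j')-\pi_i(j)\le q_i(\theta_{j'+1})-q_i(\theta_j)\le1-e^{\theta_j-\theta_{j'+1}}.$$

The differences $\pi_i(j')-\pi_i(j)$ sum to $j'-j$, which proves (c).

**(d)** Put $d=j'-j+1$ and $\gamma=1-e^{\theta_j-\theta_{j'+1}}$, so that $\rho=\gamma d$. We may assume $d>9L\ge18$.

Let $f=\sum_iq_i$. Summing (8) gives $i-1\le f(\theta_i)\le i$ for $0\le i\le m+1$. Also $|f''|\le f'$, so $f'(\theta)\ge f'(\zeta)e^{-|\theta-\zeta|}$. For every real $\zeta\in[\theta_j,\theta_{j'+1}]$,

$$d+1\ge f(\theta_{j'+1})-f(\theta_j)\ge f'(\zeta)\big(2-e^{\theta_j-\zeta}-e^{\zeta-\theta_{j'+1}}\big)\ge\gamma f'(\zeta).$$

The last step is $2-p-p'\ge1-pp'$ for $p,p'\in[0,1]$. Since $f(\theta_{i'})-f(\theta_i)\ge i'-i-1$, we obtain

$$\theta_{i'}-\theta_i\ge\frac{\gamma(i'-i-1)}{d+1}\qquad(j\le i<i'\le j'+1).\tag{9}$$

The integers $j_0-L-j$ and $j'-j_1-L$ have sum at least $d-3L>2d/3$. So one of them is at least $t=\lceil d/3\rceil$, and $t\le d-1$. In the two cases, respectively,

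$$B(j;j_0)\ge\sum_{i=j+1}^{j+t}(\theta_{j+t+1}-\theta_i),\qquad B(j';j_1)\ge\sum_{i=j'-t+1}^{j'}(\theta_i-\theta_{j'-t}).$$

All indices lie in $[j,j'+1]$. By (9), the relevant sum is at least

$$\frac{\gamma t(t-1)}{2(d+1)}\ge\frac{\gamma d(d-3)}{18(d+1)}\ge\frac{\gamma d}{23},$$

where we used $d\ge19$. This proves (d). ∎

## References

Alimohammadi, Y., Anari, N., Shiragur, K., & Vuong, T.-D. (2021). Fractionally log-concave and sector-stable polynomials: Counting planar matchings and more. *STOC*. arXiv:2102.02708.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4.

Bobkov, S., & Madiman, M. (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Transactions on Information Theory*, 57.

Brändén, P., & Huh, J. (2020). Lorentzian polynomials. *Annals of Mathematics*, 192.

Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 35.

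Eldan, R., & Shamir, O. (2020). Log concavity and concentration of Lipschitz functions on the Boolean hypercube. arXiv:2007.13108.

Joachims, T. (2005). A support vector method for multivariate performance measures. *ICML*.

Murota, K. (2003). *Discrete Convex Analysis*. SIAM.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming*, 103.

Pillutla, K., Roulet, V., Kakade, S. M., & Harchaoui, Z. (2018). A smoother way to train structured prediction models. *NeurIPS*. arXiv:1902.03228.

Samakhoana, T., & Grimmer, B. (2025). An elementary proof of the near optimality of LogSumExp smoothing. arXiv:2512.10825.

Tarlow, D., Swersky, K., Zemel, R. S., Adams, R. P., & Frey, B. J. (2012). Fast exact inference for recursive cardinality models. *UAI*.

Zhang, X., Saha, A., & Vishwanathan, S. V. N. (2010). Regularized risk minimization by Nesterov's accelerated gradient methods: Algorithmic extensions and empirical studies. arXiv:1011.0472.

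Zhang, X., Saha, A., & Vishwanathan, S. V. N. (2012). Smoothing multivariate performance measures. arXiv:1202.3776.
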